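# A short proof of strong convergence of the Halpern subgradient extragradient method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Liu's strong convergence theorem for the Halpern subgradient extragradient method in a 2-uniformly convex and uniformly smooth Banach space, with the original conditions on the parameters. The variational inequality is assumed to be solvable. Its operator is assumed to be monotone on the feasible set and to satisfy a Lipschitz bound between feasible and arbitrary points, as the original proof also requires. An exact identity for the Halpern step reduces the theorem to the minimality of the generalized projection. No preliminary bound on the iterates, division into cases, or lemma of Maingé's type is needed. The same argument proves Liu's two theorems on solutions that are also fixed points of a relatively nonexpansive mapping.

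*Keywords:* Halpern method, subgradient extragradient method, variational inequality, generalized projection, relatively nonexpansive mapping.

*MSC:* 47H05, 47H09, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. The variational inequality problem asks for $u\in C$ with
$$\langle v-u,Au\rangle\ge 0,\qquad \forall v\in C. \tag{1.1}$$
We write $VI(C,A)$ for its solution set. We call $A$ monotone on $C$ if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$.

For monotone Lipschitz operators, Korpelevich's extragradient method [10] solves (1.1) in Euclidean space with two projections onto $C$ per step. Censor, Gibali and Reich [6] replaced the second by a projection onto a half-space and proved weak convergence in Hilbert spaces. Kraikaew and Saejung [11] obtained strong convergence by adding Halpern's averaging step [8]. Liu [12] extended their method to Banach spaces. In the notation of Section 2, it reads
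$$
\begin{cases}
y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
T_n=\{w\in E:\langle w-y_n,\,Jx_n-\lambda_nAx_n-Jy_n\rangle\le0\},\\
w_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n),
\end{cases}\tag{1.2}
$$
followed by
$$x_{n+1}=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)Jw_n\big).\tag{1.3}$$
The main theorem of [12], its Theorem 3.5, asserts that $x_n\to z=\Pi_{VI(C,A)}x_0$ under the conditions set out in Section 3. In addition to the analysis of (1.2), its proof has four parts:

- (P1) an induction showing that $\{x_n\}$ is bounded;
- (P2) a second estimate of (1.3), obtained from an auxiliary functional on $E\times E^*$, which produces the term $\langle x_{n+1}-z,Jx_0-Jz\rangle$;
- (P3) a separate proof, through the dual space, that $x_{n+1}-x_n\to0$ along suitable indices;
- (P4) two convergence arguments, according to whether $\phi(z,x_n)$ is eventually nonincreasing, based on the lemmas of Xu [21] and Maingé [13].

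The closest general result is that of Aoyama, Kimura and Kohsaka [2, Theorem 4.1] on strongly relatively nonexpansive sequences. Its proof also contains versions of all four parts. The lemmas of Saejung and Yotkaew [18] and of He and Yang [9] shorten such proofs by moving (P4) into a statement about real sequences, which must itself be proved. A related lemma is used in finite dimensions in the recent paper [3, Lemma 3.1].

Our purpose is to replace (P1)–(P4) by one inequality, (3.2) below. It retains the term $\phi(x_{n+1},x_0)$, which the usual convexity estimate discards. If the expected contraction failed infinitely often, this term would produce a solution closer to $x_0$ than $z$ is.

The ingredients have precedents. Estimate (3.1) is the mirror-prox computation of Nemirovski [17], adapted to half-spaces as in [6, 12]. Identity (2.4) is the familiar decomposition of Bregman distances about a mean; compare [4]. Comparing a secondary objective at the iterates with its minimum over the solution set is an idea from hierarchical minimization [5, 19]. We also recall, without a precise reference, Halpern-type proofs that avoid cases by putting the residual, divided by $\alpha_n$, into the error term of Xu's lemma. Our use of (3.4) is related to that device. What we contribute is the combination of these ideas into a shorter proof.

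## 2. Preliminaries

From now on, $E$ is 2-uniformly convex and uniformly smooth. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The normalized duality mapping $J$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and Alber's functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

We quote only the following standard facts about the space; see [16, 20].

- (B1) $E$ is reflexive and strictly convex. The mapping $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$. It is bijective and uniformly continuous on bounded sets.
- (B2) There is a constant $c_1>0$, called the 2-uniform convexity constant, such that
$$\phi(x,y)\ge c_1\|x-y\|^2,\qquad\forall x,y\in E.\tag{2.1}$$

The function $\phi(\cdot,x)$ is continuous and strictly convex, hence weakly lower semicontinuous, and it is coercive. It therefore has a unique minimizer $\Pi_Dx$ on each nonempty closed convex set $D$, called the generalized projection of $x$. The first-order condition at this minimizer is
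$$\langle v-\Pi_Dx,\,Jx-J\Pi_Dx\rangle\le0,\qquad\forall v\in D.\tag{2.2}$$

Expanding the definition of $\phi$ gives the three-point identity [7]
$$\phi(v,x)-\phi(v,m)-\phi(m,x)=2\langle v-m,Jm-Jx\rangle.\tag{2.3}$$
Suppose that $Jm=tJx+(1-t)Jy$ with $t\in[0,1]$. Write (2.3) for $x$ and for $y$, and add with weights $t$ and $1-t$. The right-hand sides cancel, leaving
$$\phi(v,m)+t\phi(m,x)+(1-t)\phi(m,y)=t\phi(v,x)+(1-t)\phi(v,y).\tag{2.4}$$

Finally, if $A$ is monotone and continuous on $C$, we have Minty's description [15]
$$VI(C,A)=\{p\in C:\langle v-p,Av\rangle\ge0\ \text{ for all }v\in C\}.\tag{2.5}$$
Monotonicity gives the inclusion $\subset$. For the other inclusion, replace $v$ by $p+t(v-p)$, divide by $t$, and let $t\downarrow0$. In particular, $VI(C,A)$ is closed and convex.

## 3. The Halpern subgradient extragradient algorithm

We work under three conditions.

- (C1) $E$ is 2-uniformly convex and uniformly smooth, $c_1$ is as in (2.1), and $C\subset E$ is nonempty, closed and convex.
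- (C2) $A:E\to E^*$ is monotone on $C$, and there is $L>0$ with $\|Ax-Ay\|\le L\|x-y\|$ for all $x\in E$ and $y\in C$.
- (C3) $VI(C,A)\neq\emptyset$.

Every monotone $L$-Lipschitz operator on $E$ satisfies (C2). Remark 3.5 compares this condition with its wording in [12].

**Algorithm 3.1.** *Choose $\lambda_n>0$ and $\alpha_n\in[0,1]$ such that*
$$0<\inf_{n\ge1}\lambda_n\le\sup_{n\ge1}\lambda_n<\frac{c_1}{L},\qquad \alpha_n\to0,\qquad\sum_n\alpha_n=\infty .$$
*Starting from any $x_0\in E$, generate $\{x_n\}$ by (1.2) and (1.3).*

By (2.2), the closed convex set $T_n$ contains $C$, so $w_n$ is well defined. Put $\kappa=c_1-L\sup_{n\ge1}\lambda_n$. Then $0<\kappa\le c_1$.

**Lemma 3.2.** *Assume (C1) and (C2). Let $\{x_n\}$ be any sequence in $E$, and define $y_n,w_n$ by (1.2), with $\{\lambda_n\}$ as in Algorithm 3.1. Then, for all $v\in C$ and $n\ge1$,*
$$\phi(v,x_n)-\phi(v,w_n)\ge2\lambda_n\langle y_n-v,Av\rangle+\kappa\big(\|x_n-y_n\|^2+\|y_n-w_n\|^2\big).\tag{3.1}$$
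*Consequently, if $y_n\rightharpoonup p$, $x_n-y_n\to0$ and $y_n-w_n\to0$ along a subsequence, then $p\in VI(C,A)$.*

*Proof.* We omit the index $n$. Inequality (2.2) for $v\in C\subset T$, and the membership $w\in T$, give respectively
$$\langle v-w,Jw-Jx\rangle\ge\lambda\langle w-v,Ay\rangle,\qquad \langle w-y,Jy-Jx\rangle\ge\lambda\langle y-w,Ax\rangle .$$
Using (2.3) twice, we obtain
$$
\begin{aligned}
\phi(v,x)-\phi(v,w)
&=\phi(w,y)+\phi(y,x)+2\langle v-w,Jw-Jx\rangle+2\langle w-y,Jy-Jx\rangle\\
&\ge\phi(w,y)+\phi(y,x)+2\lambda\langle y-w,Ax-Ay\rangle+2\lambda\langle y-v,Ay\rangle\\
&\ge(c_1-\lambda L)\big(\|x-y\|^2+\|y-w\|^2\big)+2\lambda\langle y-v,Av\rangle .
\end{aligned}
$$
The last line uses (2.1), (C2) and $2st\le s^2+t^2$. This proves (3.1).

Along a subsequence as in the statement, $x_n$ and $w_n$ are bounded and $x_n-w_n\to0$. By (B1), $\phi(v,\cdot)$ is uniformly continuous on bounded sets, so the left side of (3.1) tends to $0$. Since $\inf\lambda_n>0$, we get $\langle p-v,Av\rangle\le0$ for every $v\in C$. Also $p\in C$, because $C$ is weakly closed. Now apply (2.5). □

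**Theorem 3.3** (Liu [12, Theorem 3.5]). *Under (C1)–(C3), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $z=\Pi_{VI(C,A)}x_0$.*

*Proof.* Put
$$d=\phi(z,x_0),\qquad a_n=\phi(z,x_n),\qquad r_n=\|x_n-y_n\|^2+\|y_n-w_n\|^2+\|w_n-x_{n+1}\|^2 .$$
Applied to (1.3), identity (2.4) reads
$$a_{n+1}+\alpha_n\phi(x_{n+1},x_0)+(1-\alpha_n)\phi(x_{n+1},w_n)=(1-\alpha_n)\phi(z,w_n)+\alpha_nd .$$
Use (2.1) on the left, and (3.1) with $v=z$ on the right. Since $\langle y_n-z,Az\rangle\ge0$, we obtain for $n\ge1$
$$a_{n+1}+\alpha_n\phi(x_{n+1},x_0)+(1-\alpha_n)\kappa r_n\le(1-\alpha_n)a_n+\alpha_nd.\tag{3.2}$$

Fix $\varepsilon>0$. We claim that, for all large $n$,
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\varepsilon.\tag{3.3}$$
Otherwise, by (3.2), infinitely many $n$ satisfy
$$\alpha_n\phi(x_{n+1},x_0)+(1-\alpha_n)\kappa r_n<\alpha_n(d-\varepsilon).\tag{3.4}$$
Both terms on the left are nonnegative, and $\alpha_n\to0$. Along these indices we therefore have $\alpha_n>0$, $\phi(x_{n+1},x_0)<d-\varepsilon$ and $r_n\to0$. By (2.1), these points $x_{n+1}$ are bounded, so a subsequence of them converges weakly to some $p$. As $r_n\to0$, Lemma 3.2 gives $p\in VI(C,A)$. But weak lower semicontinuity gives $\phi(p,x_0)\le d-\varepsilon$, whereas $d$ is the minimum of $\phi(\cdot,x_0)$ on $VI(C,A)$. This contradiction proves the claim.

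Iterating (3.3) from a sufficiently large index $m$ and using $\sum\alpha_n=\infty$, we get
$$a_n-\varepsilon\le(a_m-\varepsilon)\prod_{k=m}^{n-1}(1-\alpha_k)\longrightarrow0 .$$
Thus $\limsup a_n\le\varepsilon$ for every $\varepsilon>0$, and (2.1) yields $x_n\to z$. □

**Remark 3.4.** The proof differs from those in [2, 12] in the following respects.

1. The Halpern step is estimated once, with no auxiliary functional. This removes (P2).
2. Boundedness and $x_{n+1}-x_n\to0$ are needed only where (3.3) fails, and there both follow at once from (3.4). This removes (P1) and (P3), and with them any use of the continuity of $J^{-1}$.
3. Inequality (3.3) holds for all large $n$, whether or not $\{a_n\}$ is monotone. All that remains of (P4) is the fact that $\prod(1-\alpha_k)$ tends to $0$.

In addition, keeping $v\in C$ arbitrary in (3.1) lets one computation do the work of the two in [12, Lemmas 3.3 and 3.4].

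**Remark 3.5.** In [12], $A$ is described as monotone and Lipschitz "on $C$". However, formula (3.6) there applies the Lipschitz bound to $x_n\in E$ and $y_n\in C$, which is the bound stated in our (C2). Formula (3.8) there also uses monotonicity outside $C$, which we do not need.

The theorem is false if $L$ controls only pairs of points of $C$. Take
$$E=\mathbb R,\quad c_1=1,\quad C=[0,1],\quad Ax=\min\{x,6x\},\quad\lambda_n=\tfrac12,\quad x_0=-1 .$$
Then $A$ is monotone on $\mathbb R$ and 1-Lipschitz on $C$, and $VI(C,A)=\{0\}$. If $x_n\le-1$, then $y_n=1$, $T_n=(-\infty,1]$ and $w_n=x_n-\frac12$, so $x_{n+1}\le-1$. Hence $x_n\not\to0$. Condition (C2) thus makes explicit a hypothesis already used in [12].

## 4. The modified subgradient extragradient algorithm

Let $S:E\to E$ have a nonempty fixed point set $F(S)$. As in [14], $S$ is called relatively nonexpansive if

- (i) $\phi(p,Sx)\le\phi(p,x)$ for all $p\in F(S)$ and $x\in E$;
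- (ii) $q_n\rightharpoonup p$ and $q_n-Sq_n\to0$ together imply $p\in F(S)$.

For such a mapping,
$$F(S)=\bigcap_{x\in E}\{p:\phi(p,Sx)\le\phi(p,x)\},$$
where the inclusion $\supset$ follows by taking $x=p$. Each inequality is affine in $p$, so $F(S)$ is closed and convex.

We now replace (1.3) by
$$
\begin{cases}
z_n=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)Jw_n\big),\\
x_{n+1}=J^{-1}\big(\beta_nJu_n+(1-\beta_n)JSz_n\big),\qquad u_n\in\{x_n,z_n\}.
\end{cases}\tag{4.1}
$$
The choice $u_n=x_n$ gives the scheme of [12, Theorem 4.1], where $S$ is missing from the displayed algorithm but is used throughout the proof. The choice $u_n=z_n$ gives the scheme of [12, Theorem 4.6], which is stated there without proof.

**Theorem 4.1.** *Assume (C1) and (C2). Let $S:E\to E$ be relatively nonexpansive, with $F=VI(C,A)\cap F(S)\ne\emptyset$. Let $\{\lambda_n\}$ and $\{\alpha_n\}$ be as in Algorithm 3.1, and let $0<\inf\beta_n\le\sup\beta_n<1$. Then, for every $x_0\in E$, the sequence defined by (1.2) and (4.1) converges strongly to $z=\Pi_Fx_0$.*

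*Proof.* Put $d=\phi(z,x_0)$ and $a_n=\phi(z,x_n)$, and let
$$
\begin{aligned}
r_n&=\|x_n-y_n\|^2+\|y_n-w_n\|^2+\|w_n-z_n\|^2,\\
D_n&=\alpha_n\phi(z_n,x_0)+(1-\alpha_n)\kappa r_n,\\
s_n&=\beta_n\phi(x_{n+1},u_n)+(1-\beta_n)\phi(x_{n+1},Sz_n).
\end{aligned}
$$
Set $\theta_n=1-\beta_n$ if $u_n=x_n$, and $\theta_n=1$ otherwise. The derivation of (3.2), with $z_n$ in place of $x_{n+1}$, gives for $n\ge1$
$$\phi(z,z_n)+D_n\le(1-\alpha_n)a_n+\alpha_nd .$$
By (2.4), property (i) and this inequality,
$$a_{n+1}+s_n\le(1-\theta_n)a_n+\theta_n\phi(z,z_n)\le(1-\theta_n\alpha_n)a_n+\theta_n(\alpha_nd-D_n).$$

Fix $\varepsilon>0$, and suppose that
$$a_{n+1}\le(1-\theta_n\alpha_n)a_n+\theta_n\alpha_n\varepsilon\tag{4.2}$$
fails for infinitely many $n$. Since $0<\theta_n\le1$, these indices satisfy $D_n+s_n<\alpha_n(d-\varepsilon)$. Along them, $\phi(z_n,x_0)<d-\varepsilon$, $r_n\to0$ and $s_n\to0$. As before, a subsequence of these $z_n$ converges weakly to some $p\in VI(C,A)$ with $\phi(p,x_0)\le d-\varepsilon$.

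By (2.1) and the bounds on $\beta_n$, the relation $s_n\to0$ gives $u_n-Sz_n\to0$. The relation $r_n\to0$ gives $u_n-z_n\to0$. Hence $p\in F(S)$ by (ii). So $p\in F$, contradicting the minimality of $d$.

Thus (4.2) holds for all large $n$. Since $\sum\theta_n\alpha_n=\infty$, iterating it gives $\limsup a_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to z$ by (2.1). □

## 5. Conclusions

We have proved the three convergence theorems of [12] for their full range of parameters, with the Lipschitz hypothesis in the form (C2) used by the original proof. Apart from the standard facts (B1) and (B2), the argument is self-contained. Its key step is to keep the two nonnegative terms in (2.4) that the usual convexity estimate discards. At the indices that matter, they bound the iterates, control the Halpern step, and force a contradiction with the definition of the generalized projection.
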